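# On the Admissibility of Lower Confidence Bands for the Optimal Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponomarev and Semenova (2024) build lower confidence bands (LCBs) for the optimal welfare by inverting moment-inequality tests, and they rank LCBs by their expectations. The least-favorable tests they invert are admissible. We show that the resulting bands are not. In the Gaussian limit experiment, a monotone, equivariant band can be shortened in expectation by a fixed amount at *every* parameter value, without losing validity, if and only if it is not the $t$-band of a fixed minimum-variance lottery. The maximum and quasi-likelihood-ratio bands are dominated in this sense by bands that are also efficient when the best policy is well separated. The band based on generalized moment selection is asymptotically dominated too. For many independent policies, we find the largest possible uniform improvement on the maximum band, including its constant, and attain it with a band computed from two order statistics.

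`Keywords:` admissibility, policy learning, optimal welfare, lower confidence band, moment inequalities, expected length

`JEL Numbers:` C12, C14, C44

## 1 Introduction

A decision-maker who has evaluated several treatment policies may want a lower bound on the best attainable welfare. The efficient bound for a single policy is unavailable, because she does not know which policy is best and several may be nearly tied. Ponomarev and Semenova (2024), henceforth PS, propose three bands that remain valid in this situation. Two invert the maximum and quasi-likelihood-ratio (QLR) tests with least-favorable critical values. The third adds generalized moment selection (GMS).

PS observe that the two least-favorable tests are admissible. Their criterion for bands, however, is an expectation, which aggregates power over all hypothesized welfare levels. In this paper, we ask whether the bands are admissible by that criterion. The usual reasoning suggests that they are. A least-favorable band has exact coverage when all policies tie, so raising it on some samples requires lowering it on others. Its inefficiency when one policy is clearly best then looks like the price of its performance near ties.

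Our first contribution is to show that this price need not be paid. We classify the monotone, equivariant bands that can be improved by a fixed margin at every parameter value. The only ones that cannot are $t$-bands for fixed minimum-variance lotteries, whose worst-case length is infinite. Every band in the class with bounded expected length is dominated by one that is exactly valid and approaches the oracle band as the best policy separates. This holds for any number $K\ge2$ of policies and any nonsingular covariance matrix.

Our second contribution carries the dominance over to non-Gaussian data with estimated covariances. The two least-favorable bands can be improved at the $N^{-1/2}$ scale, uniformly over data-generating processes (DGPs). The GMS band can be improved at that scale near ties, with no first-order loss elsewhere.

These results use a separation argument, which does not say how large the gain is. Our third contribution answers that question for the maximum band with many independent policies. No uniform gain can exceed the band's expected length at a full tie. We give an explicit band that asymptotically gains this entire amount at every parameter value.

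**Related Literature.** Admissibility of tests with convex acceptance regions is due to Birnbaum (1955) and Stein (1956); see Canay and Shaikh (2017) for moment inequalities. Pratt (1961) relates expected length to integrated power. Admissibility for length is known to be the more demanding notion (Cohen and Strawderman, 1973), as the usual confidence sphere for three or more normal means illustrates (Joshi, 1967). Our result concerns a scalar parameter and already holds with two policies. Its proof follows the complete-class reasoning of Wald (1950), which also underlies the numerical methods of Elliott, Müller, and Watson (2015).

Intervals for the largest normal mean go back at least to Saxena and Tong (1969). Modern procedures reduce the influence of slack inequalities by selection or conditioning (Andrews and Soares, 2010; Andrews and Barwick, 2012; Chernozhukov, Lee, and Rosen, 2013; Romano, Shaikh, and Wolf, 2014; Andrews, Roth, and Pakes, 2023). To our knowledge, no exactly valid procedure has been shown to be shorter than a least-favorable band at every parameter value.

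The closest recent result is that of Shi and Barber (2026). They use gaps between order statistics to shorten the two-sided Šidák interval around the empirical winner, sample by sample. An improvement of that kind is impossible here, since the one-sided bands have no unused coverage at ties. Our explicit band combines two familiar ingredients: the order-statistic test of Wilkinson (1951), and conditional $p$-values in the spirit of Zhao, Small, and Su (2019) and Ellis, Pecanka, and Goeman (2020). What is new is that the combination dominates, and by the largest possible margin.

Section 2 sets up the problem, Sections 3–5 present the three results, and Section 6 concludes. Proofs are in Appendices A and B.

## 2 Setup

### 2.1 Test Policies and the Gaussian Experiment

Let $W=(W_1,\dots,W_K)'$ collect the welfare levels of $K\ge2$ test policies. The optimal welfare satisfies $W_{G^*}\ge\max_jW_j$, with equality when the test class contains an optimal policy. An estimator from a sample of size $N$ satisfies $\sqrt N(\widehat W-W)\Rightarrow\mathcal N(0,\Sigma)$.

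In the limit experiment, we observe
$$X\sim\mathcal N(\mu,\Sigma),\qquad(\mu,\theta)\in\Theta=\{(\mu,\theta):\theta\ge\max\nolimits_j\mu_j\}.$$
Here $X$, $\mu$, and $\theta$ stand for $\sqrt N\widehat W$, $\sqrt NW$, and $\sqrt NW_{G^*}$. The matrix $\Sigma$ is known and positive definite, with diagonal entries $\sigma_j^2$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set $\Psi=1-\Phi$. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$.

### 2.2 Lower Confidence Bands

A band is a Borel function $L:\mathbf R^K\to\mathbf R$. It is

- *valid* if $P_\mu(L(X)>\theta)\le\alpha$ on $\Theta$;
- *equivariant* if $L(x+t\mathbf 1)=L(x)+t$ for all $x$ and $t$;
- *monotone* if it is nondecreasing in each coordinate.

The least-favorable bands of PS are
$$L_{\max}(x)=\max_j\{x_j-c_{\max}\sigma_j\},\qquad L_{\rm mix}(x)=\max_{\lambda\in\Lambda}\{\lambda'x-c_{\rm mix}\sqrt{\lambda'\Sigma\lambda}\},\tag{2.1}$$
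where $\Lambda$ is the probability simplex and each constant solves $P_0(L(X)>0)=\alpha$. The second band inverts the QLR test. Both have all three properties, and both stay within a constant of $\max_jx_j$.

For a nonempty set $S$ of policies, let $\Sigma_S$ be the covariance matrix of $X_S$, and define
$$s_S^2=(\mathbf 1'\Sigma_S^{-1}\mathbf 1)^{-1},\qquad\bar x_S=s_S^2\,\mathbf 1'\Sigma_S^{-1}x_S .$$
If the weights in $\bar x_S$ are nonnegative, we call $\bar x_S-zs_S$ a *pooled $t$-band*. It is the usual band for the welfare of the minimum-variance lottery over $S$.

Let ${\rm lead}_j(x)=x_j-\max_{k\ne j}x_k$. A band is *efficient under separation* if, for each $j$,
$$L(x)-(x_j-z\sigma_j)\to0\quad\text{as }{\rm lead}_j(x)\to\infty .$$
Such a band approaches the oracle band, which knows the best test policy.

### 2.3 Criterion for LCB Ranking

The expected length of a band is
$$R(L;\mu,\theta)=\mathbb E_\mu(\theta-L(X))_+=\int_{-\infty}^\theta P_\mu(L(X)\le t)\,dt.\tag{2.2}$$
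We say that $L$ has *bounded length* if $\sup_\mu R(L;\mu,\max_j\mu_j)<\infty$. A valid band $L^*$ *uniformly dominates* $L$ if, for some $\epsilon>0$,
$$R(L^*;\mu,\theta)\le R(L;\mu,\theta)-\epsilon\quad\text{for all }(\mu,\theta)\in\Theta.\tag{2.3}$$

The reduction in length equals $\mathbb E_\mu[\min(L^*,\theta)-\min(L,\theta)]$. Letting $\theta\to\infty$ in (2.3) therefore gives $\mathbb E_\mu L^*\ge\mathbb E_\mu L+\epsilon$, which is dominance by the criterion of PS. Requiring (2.3) also at $\theta=\max_j\mu_j$ rules out gains obtained by overshooting on samples where coverage has already failed.

## 3 Uniform Dominance

Our first result identifies exactly which monotone bands can be uniformly dominated.

**Proposition 1 (Uniform Dominance).** *Let $L$ be valid, equivariant, and monotone.*

1. *$L$ is uniformly dominated by some valid band if and only if it is not a pooled $t$-band.*
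2. *If $L$ has bounded length, it is uniformly dominated by a valid, equivariant band that is efficient under separation.*

*In particular, the conclusion of Part 2 holds for $L_{\max}$ and for $L_{\rm mix}$, for every $K\ge2$ and every positive definite $\Sigma$.*

Part 2 says that robustness to ties does not justify the large critical values in (2.1). When one policy is far ahead, they can be reduced toward $z$, while the band also becomes shorter at ties and at every configuration in between.

Changing the test statistic does not avoid the conclusion. An admissible equivariant band with bounded length must sometimes fall when one of the welfare estimates rises. Moment selection has this feature, because a higher estimate can enlarge the set of inequalities that determines the critical value.

**Remark 1 (Admissible tests, inadmissible bands).** The tests behind (2.1) are admissible, so no valid band can improve the integrand in (2.2) at all $\mu$ and all $t<\max_j\mu_j$. The following informal argument shows why the integral can still be improved.

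Take $K=2$ and $\Sigma=I$. Part of the boundary of the maximum test of $\theta=0$ lies on the line $x_1=c_{\max}$. Perturb this part so that the null rejection mass undergoes a mean-preserving spread in $x_2$. The likelihood ratio is strictly convex in $x_2$ unless $\mu_2=0$, so power rises to first order at every other alternative. A test of $\theta=t$ faces the alternative $\mu-t\mathbf 1$, which is exceptional only at $t=\mu_2$. The losses near that one value preserve admissibility of the test, but they contribute little to the integral over $t$. ∎

## 4 First-Order Dominance in Large Samples

We return to the sampling problem, with $K$ fixed. Let $\mathbf P$ be a class of DGPs. Let $\mathcal S$ be the set of symmetric matrices with eigenvalues in $[1/C,C]$, for some $C>1$.

**Assumption 4.1 (Uniform normality).** *The matrices $\Sigma(P)$, $P\in\mathbf P$, and the estimator $\widehat\Sigma$ lie in $\mathcal S$. For any sequence $P_N\in\mathbf P$, along any subsequence with $\Sigma(P_N)\to\Sigma$, we have $\sqrt N(\widehat W-W(P_N))\Rightarrow\mathcal N(0,\Sigma)$ and $\widehat\Sigma\to_p\Sigma$.*

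The restriction on $\widehat\Sigma$ can be enforced by truncating its eigenvalues. No margin condition is imposed.

The sample least-favorable bands are $N^{-1/2}L(\sqrt N\widehat W)$, with $L$ from (2.1) computed at $\widehat\Sigma$. To define the GMS band, let $c_S$ be the value of $c_{\max}$ for the subset $S$, and let $\kappa_N\to\infty$. Put $T_j(t)=\sqrt N(\widehat W_j-t)/\widehat\sigma_j$ and $I(t)=\{j:T_j(t)>-\kappa_N\}$. The GMS band is the infimum of the values $t$ with $\max_jT_j(t)\le c_{I(t)}$.

Given a band $\widehat{LCB}$ and a competitor $\widehat{LCB}^+$, define the scaled gain
$$\Delta_N(P)=\inf_{w\in[\max_jW_j,\,\infty]}\sqrt N\;\mathbb E_P\big[\min(\widehat{LCB}^+,w)-\min(\widehat{LCB},w)\big].$$
The choice $w=W_{G^*}$ compares expected lengths, and $w=\infty$ compares expected values.

**Proposition 2 (First-Order Dominance).** *Under Assumption 4.1, each of the three bands has a competitor $\widehat{LCB}^+$ with*
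$$\limsup_{N\to\infty}\sup_{P\in\mathbf P}P\big(\widehat{LCB}^+>W_{G^*}\big)\le\alpha$$
*such that, for some $\epsilon>0$, the following hold.*

1. *For the maximum and QLR bands, $\liminf_N\inf_{P\in\mathbf P}\Delta_N(P)\ge\epsilon$.*
2. *For the GMS band, $\liminf_N\inf_{P\in\mathbf P}\Delta_N(P)\ge0$. Moreover, $\liminf_N\Delta_N(P_N)\ge\epsilon$ whenever the welfare levels of the two best test policies differ by $O(N^{-1/2})$ along $P_N$.*

The competitor to the GMS band therefore gains at first order on the near ties that motivate robust inference, and has no first-order loss anywhere.

## 5 An Explicit Band for Many Policies

We now take $\Sigma=I_K$ and let $K$ grow. This describes, for example, $K$ arms of a balanced experiment with equal outcome variances. Here $L_{\max}(X)=X_{(1)}-c$, where $X_{(1)}\ge\dots\ge X_{(K)}$ and $\Phi(c)^K=1-\alpha$, so that $c\sim\sqrt{2\log K}$.

### 5.1 The Band

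Choose an integer $m<K$ with $\delta=m^{-1/3}<\alpha$. Define $a$ and $p$ by
$$\Psi(a)=\frac{me^{-\delta}}K,\qquad1-(1-p)^m=\alpha-\delta .$$
Let
$$L_A=X_{(m+1)}-a,\qquad L_B=\sup\Big\{t:\frac{\Psi(X_{(1)}-t)}{\Psi(X_{(m+1)}-t)}<p\Big\},\qquad L^\circ=\max(L_A,L_B).\tag{5.1}$$
The ratio is nondecreasing in $t$, so $L_B$ requires only a scalar root search. We set $\sup\varnothing=-\infty$.

The maximum test rejects when $\Psi(X_{(1)}-t)$ is small. This quantity is the product of $\Psi(X_{(m+1)}-t)$ and the ratio in (5.1), and $L^\circ$ rejects when *either* factor is small. The first factor is nearly deterministic at a full tie, so testing it uses almost none of the significance level.

### 5.2 The Largest Uniform Gain

Define
$$\ell_\alpha=\int_0^\infty(1-\alpha)^{e^u}\,du,$$
so that $\ell_{0.05}\approx2.44$.

**Proposition 3 (Sharp Uniform Gain).** *The band $L^\circ$ is valid for every $K$ and $m$ as above. If $K\to\infty$, $m\to\infty$, and $\log m=o(\log K)$, the following hold.*

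1. *At a full tie, $R(L_{\max};0,0)\sim\ell_\alpha/\sqrt{2\log K}$.*
2. *The band $L^\circ$ gains this amount everywhere:*
$$\inf_{(\mu,\theta)\in\Theta}\big\{R(L_{\max};\mu,\theta)-R(L^\circ;\mu,\theta)\big\}\sim\frac{\ell_\alpha}{\sqrt{2\log K}} .$$
*No band has an asymptotically larger uniform gain.*
3. *Fix $\gamma>0$. Suppose that $\theta=\max_j\mu_j$ and that at most $m$ policies have $\mu_j>\theta-(1+\gamma)c$. Then*
$$R(L^\circ;\mu,\theta)\le\sqrt{2\log m}+O(1),\qquad R(L_{\max};\mu,\theta)\sim\sqrt{2\log K}.$$

For large $K$, the band $L^\circ$ is thus shorter than the maximum band at every parameter value. The ratio of their lengths tends to zero in two opposite cases: when all policies tie, and when a few stand out. The first is the configuration for which the least-favorable critical value is calibrated.

**Remark 2 (Scope).** Proposition 3 assumes independent estimates with equal variances, and it does not give a numerical value of $K$ at which dominance begins. Propositions 1 and 2 cover every $K\ge2$ and general covariances, but give no formula for the dominating band. The band that dominates $L_{\max}$ need not be the one that dominates $L_{\rm mix}$. ∎

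## 6 Conclusion

Inverting an admissible moment-inequality test need not produce an admissible lower confidence band. Apart from pooled $t$-bands, every valid monotone, equivariant band for the optimal welfare can be shortened at all parameter values at once. When its length is bounded, efficiency under separation can be restored at the same time. For many independent policies, two order statistics deliver the largest possible uniform gain over the maximum band. Finding an equally simple dominating band for general covariances remains open.

## A Proofs for Sections 3–4

Lemma A.1 shows that the coverage constraint of a monotone band can bind only at the full tie. Lemma A.2 finds a direction that relaxes this constraint and shortens the band everywhere. Lemma A.3 takes a small step in that direction.

### A.1 Auxiliary Statements

Write $\bar x$ and $s$ for $\bar x_S$ and $s_S$ when $S$ contains all policies. Equip $\mathbb H=\{x:\bar x=0\}$ with the inner product $\langle x,y\rangle=x'\Sigma^{-1}y$ and its norm $|\cdot|$. Let $\zeta$ be standard Gaussian on $\mathbb H$. If $\mu=\bar\mu\mathbf 1+d$, then $\bar X\sim\mathcal N(\bar\mu,s^2)$ is independent of $X-\bar X\mathbf 1$, which has the law of $d+\zeta$.

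Call $h$ *invariant* if $h(x+t\mathbf 1)=h(x)$ for all $x$ and $t$. Invariant functions are identified with functions on $\mathbb H$. An equivariant band has the form $L(x)=\bar x+g(x)$ with $g$ invariant. For bounded invariant $h$, conditioning on $X-\bar X\mathbf 1$ gives
$$\mathbb E_\mu[h(X)\mathbf 1\{L(X)<\theta\}]=\mathbb E_\mu\Big[h(X)\,\Phi\Big(\frac{\theta-\bar\mu-g(X)}s\Big)\Big].\tag{A.1}$$
In particular, $L(X)$ has a density bounded by $1/(2s)$.

For equivariant bands, validity need only be checked at $\theta=\max_j\mu_j=0$. A monotone equivariant band is 1-Lipschitz in the sup norm. We call a band *regular* if it is valid, equivariant, and monotone, depends on every coordinate, and has nonconstant $g$.

**Lemma A.1 (Slack away from the tie).** *If $L$ is regular and $r>0$, then*
$$\sup\{P_\mu(L>0):\mu\le0,\ \|\mu\|_\infty\ge r\}\le\max_jP_{-re_j}(L>0)<\alpha,$$
*where $e_j$ is the $j$th unit vector.*

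*Proof.* The first inequality follows from monotonicity. For the second, fix $j$. There is an $x$ with $L(x-re_j)<L(x)$, since otherwise $L$ would be periodic and monotone, hence constant, in $x_j$. Shifting $x$ along $\mathbf 1$ gives $L(x-re_j)<0<L(x)$. These inequalities hold on an open set, so $P_{-re_j}(L>0)<P_0(L>0)\le\alpha$. ∎

**Lemma A.2 (An improving direction).** *If $L$ is regular, there are $b>0$ and a continuous $f$ on $\mathbb H$, vanishing at infinity, such that $h=b-f$ satisfies*
$$\inf_\Theta\mathbb E_\mu[h(X)\mathbf 1\{L(X)<\theta\}]>0,\qquad\mathbb E_0[h(X)\,\phi(g(X)/s)]<0.\tag{A.2}$$

*Proof.* **Step 1 (Separation).** For $d\in\mathbb H$, let $M(d)=\max_jd_j$. For $(d,t)\in\mathbb H\times[0,\infty]$, define a measure on $\mathbb H$ by
$$w_{d,t}(f)=\mathbb E\Big[f(d+\zeta)\,\Phi\Big(\frac{M(d)+t-g(d+\zeta)}s\Big)\Big].$$
By (A.1), the first expectation in (A.2) equals $w_{d,t}(h)$ with $t=\theta-\max_j\mu_j$. Validity implies that each $w_{d,t}$ has mass at least $1/2$.

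Let $\nu$ be the probability measure with density $C_0\phi(g/s)$ relative to the law of $\zeta$, where $C_0$ is a normalizing constant. Let $\mathcal C$ be the set of mixtures $\int w_{d,t}\,d\pi$ over nonnegative measures $\pi$ of mass at most 2.

For $f\in C_0(\mathbb H)$, the function $(d,t)\mapsto w_{d,t}(f)$ is continuous and vanishes at infinity. The map from $\pi$ to its mixture is therefore weak\* continuous, so $\mathcal C$ is convex and weak\* compact.

Suppose that $\nu\notin\mathcal C$. The Hahn–Banach theorem then gives $f\in C_0(\mathbb H)$ with $\nu(f)>2k$, where $k=\sup_{d,t}\max\{w_{d,t}(f),0\}$. Choose $b\in(2k,\nu(f))$. Then $\nu(h)<0$ and $w_{d,t}(h)\ge b/2-k>0$, which proves (A.2).

It remains to exclude $\nu\in\mathcal C$. In that case, equating densities would give
$$C_0\,\phi\Big(\frac{g(y)}s\Big)=\int\Phi\Big(\frac{M(d)+t-g(y)}s\Big)\,e^{\langle d,y\rangle-|d|^2/2}\,d\pi(d,t).\tag{A.3}$$
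The integrand is at most $e^{|y|^2/2}$, so both sides are continuous and (A.3) would hold for every $y\in\mathbb H$.

**Step 2 ($\pi$ is concentrated on $d=0$).** Suppose that $d_0\ne0$ lies in the support of the $d$-marginal of $\pi$. For $r>0$, validity at $\mu=rd_0$ gives
$$\mathbb E\,\Phi\big(\{g(rd_0+\zeta)-rM(d_0)\}/s\big)\le\alpha .$$
Hence $g(rd_0+\zeta)\le rM(d_0)$ with probability at least $1-2\alpha>0$. We can therefore choose $y_r$ such that $g(y_r)\le rM(d_0)$ and $|y_r-rd_0|$ is bounded in $r$.

Let $B$ be a small ball around $d_0$, and let $\underline M=\inf_BM$. For large $r$ and all $d\in B$, we have $\langle d,y_r\rangle-|d|^2/2\ge r|d_0|^2/2$. Then (A.3) implies
$$C_0\ge\pi(B\times[0,\infty])\;e^{r|d_0|^2/2}\;\frac{\Phi(\{\underline M-g(y_r)\}/s)}{\phi(g(y_r)/s)}.\tag{A.4}$$

If $M(d_0)\le0$, then $g(y_r)\le0$, and the fraction is at least $\Phi(\underline M/s)/\phi(0)$.

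If $M(d_0)>0$, shrink $B$ so that $\underline M\ge0$. The Mills ratio $\Psi(u)/\phi(u)$ is decreasing on $\mathbf R$ and is at least $1/(1+u)$ for $u\ge0$. The fraction is then at least $1/(1+rM(d_0)/s)$.

In both cases the right side of (A.4) diverges as $r\to\infty$, a contradiction.

**Step 3 (Conclusion).** Equation (A.3) now reads
$$C_0\,\phi(u/s)=\int\Phi\big((t-u)/s\big)\,d\pi$$
for every $u$ in the range of $g$. This range is a nondegenerate interval, since $g$ is continuous and nonconstant. Both sides are real analytic in $u$, the right side being a Gaussian convolution of a bounded function. The identity thus holds for all $u$. Letting $u\to-\infty$ gives $\pi=0$, which contradicts $C_0>0$. ∎

**Lemma A.3 (Perturbation).** *Let $\mathcal K$ be a compact set of positive definite matrices. For each $\Sigma\in\mathcal K$, let $L_\Sigma$ be regular, and suppose that $L_\Sigma(x)$ is jointly continuous in $(x,\Sigma)$. There is a bounded, uniformly continuous function $h_\Sigma(x)$, invariant in $x$, with the following property. For every sufficiently small $\epsilon>0$, the band $L^+_\Sigma=L_\Sigma+\epsilon h_\Sigma$ satisfies*
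$$\sup_{\Theta\times\mathcal K}P_{\mu,\Sigma}(L^+_\Sigma>\theta)<\alpha,\qquad\inf_{\Theta\times\mathcal K}\{R(L_\Sigma;\mu,\theta)-R(L_\Sigma^+;\mu,\theta)\}\ge\epsilon/2.$$

*Proof.* Normalize $\max_j\mu_j=0$ throughout.

**Step 1 (Choice of $h_\Sigma$).** Take $h=b-f$ from Lemma A.2 at some $\Sigma_0$. For $\|\mu\|_\infty$ large, $\mathbb E_{\mu,\Sigma}|f(X)|\le b/4$ uniformly on $\mathcal K$. The first expectation in (A.2) is then at least $b/4$.

The remaining values of $\mu$, together with $\theta\in[0,\infty]$, form a compact set. By (A.1), both expectations in (A.2) are jointly continuous in $(\mu,\theta,\Sigma)$. Thus (A.2) holds on a neighborhood of $\Sigma_0$, and after rescaling $h$ the infimum is at least 1 there.

Cover $\mathcal K$ by finitely many such neighborhoods and combine the corresponding functions with a continuous partition of unity. The resulting $h_\Sigma$ is bounded and uniformly continuous. It satisfies (A.2) at every $\Sigma$, with infimum at least 1. Let $H=\sup|h_\Sigma(x)|$. We drop the subscript $\Sigma$ below.

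**Step 2 (Length).** The difference $\min(L+\epsilon h,\theta)-\min(L,\theta)$ equals $\epsilon h\mathbf 1\{L<\theta\}$ unless $|L-\theta|\le\epsilon H$. That event has probability at most $\epsilon H/s$, and on it the two expressions differ by at most $\epsilon H$. The gain is therefore at least $\epsilon-\epsilon^2H^2/s$, which exceeds $\epsilon/2$ for small $\epsilon$.

**Step 3 (Coverage).** Let
$$q(\mu,\Sigma,\epsilon)=P_{\mu,\Sigma}(L+\epsilon h>0)=\mathbb E_{\mu,\Sigma}\,\Phi\big(\{\bar\mu+g(X)+\epsilon h(X)\}/s\big).$$
The derivative $\partial_\epsilon q$ is jointly continuous and bounded by $H/s$. By (A.2), it is negative at $(\mu,\epsilon)=(0,0)$. Compactness gives $r,\eta>0$ such that $\partial_\epsilon q\le-\eta$ whenever $\|\mu\|_\infty\le r$ and $0\le\epsilon\le r$. For these values, $q\le\alpha-\eta\epsilon$.

For $\|\mu\|_\infty\ge r$, Lemma A.1 and compactness give
$$q\le\max_{j,\Sigma}P_{-re_j,\Sigma}(L>0)+\epsilon H/s,$$
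which is bounded strictly below $\alpha$ for small $\epsilon$. ∎

### A.2 Proof of Proposition 1

**Step 1 (Bands that can be dominated).** Suppose that $L$ is not a pooled $t$-band. Let $S$ be the set of coordinates on which it depends. This set is nonempty by equivariance, and $L$ is valid in the experiment that contains only the policies in $S$.

If $L$ is regular in that experiment, Lemma A.3 with a single matrix gives a valid band that uniformly dominates it. Both properties persist in the full experiment, because $\theta\ge\max_{j\in S}\mu_j$ on $\Theta$.

Otherwise, $L=\bar x_S-k$ for a constant $k$. Monotonicity makes the weights nonnegative, and validity at $\mu=0$ gives $k\ge zs_S$. Since $L$ is not a pooled $t$-band, $k>zs_S$. The valid band $\bar x_S-zs_S$ then gains at least $(1-\alpha)(k-zs_S)$ on $\Theta$.

**Step 2 (Bands that cannot).** Let $L=\lambda'x-zs_S$ be a pooled $t$-band, with $\lambda$ supported on $S$. The vector $v=\Sigma\lambda/s_S^2$ has $v_j=1$ for $j\in S$. Fix $u_0>0$. Take $\theta=0$, $\mu_j=0$ on $S$, and $\mu_j=-r$ off $S$. For large $r$, the largest coordinate of $\mu-uv$ is $-u$ for all $u\in(0,u_0]$.

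Any valid band $L'$ therefore satisfies $P_{\mu-uv}(L'>-u)\le\alpha$. The likelihood ratio of $\mu$ to $\mu-uv$ increases in $\lambda'X$, so the most powerful level-$\alpha$ test rejects on $\{L>-u\}$. Hence $P_\mu(L'\le-u)\ge P_\mu(L\le-u)$ for $u\le u_0$. By (2.2),
$$R(L;\mu,0)-R(L';\mu,0)\le\int_{u_0}^\infty\Phi(z-u/s_S)\,du .$$
The right side vanishes as $u_0\to\infty$. This proves Part 1.

**Step 3 (An efficient modification).** Suppose that $L$ has bounded length. If it ignored coordinate $j$, or were affine with weight below one on $j$, its length would diverge as $\mu_j\to\infty$. Thus $L$ is regular.

Let $k_j(r)=-L(-r(\mathbf 1-e_j))$, which is nondecreasing in $r$. Monotonicity and equivariance give
$$L(x)\ge x_j-k_j(\infty)\ \text{ for all }x,\qquad L(x)\le x_j-k_j(r)\ \text{ if }{\rm lead}_j(x)\ge r .$$
If $k_j(\infty)\le z\sigma_j$, the first inequality would give $P_{-e_i}(L>0)\ge\alpha$ for $i\ne j$, contrary to Lemma A.1. Hence there are $r_0,\eta>0$ such that $L(x)\le x_j-z\sigma_j-2\eta$ whenever ${\rm lead}_j(x)\ge r_0$.

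Take $L^+$ from Lemma A.3 with $\epsilon H\le\eta$. Its noncoverage probability is at most $\alpha-\beta$ for some $\beta>0$. For $b\ge\max(4r_0,1/\eta)$, define
$$L^*(x)=\begin{cases}x_j-z\sigma_j-1/{\rm lead}_j(x)&\text{if }{\rm lead}_j(x)\ge b\text{ for some }j,\\ L^+(x)&\text{otherwise.}\end{cases}$$
This band is equivariant and efficient under separation. Since $L^*\ge L^+$, it retains the uniform gain.

**Step 4 (Validity of $L^*$).** Let $\mu_j=\max_i\mu_i=0$. Put $D={\rm lead}_j(\mu)$ and $V=\|X-\mu\|_\infty$.

If $D\le b/2$, then $L^*(X)\ne L^+(X)$ requires $V\ge b/4$. This has probability at most $\beta$ for large $b$.

If $D>b/2$ and $V<D/4$, then $r_0\le{\rm lead}_j(X)\le2D$. Both branches of the definition then give $L^*(X)\le X_j-z\sigma_j-1/(2D)$. Therefore,
$$P_\mu(L^*>0)\le\Psi\Big(z+\frac1{2D\sigma_j}\Big)+P(V\ge D/4).$$
The first term is below $\alpha$ by an amount of order $1/D$, and the second decays exponentially in $D^2$. For large $b$, their sum is at most $\alpha$ for all $D>b/2$. ∎

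### A.3 Proof of Proposition 2

It suffices to consider arbitrary sequences $P_N\in\mathbf P$ and $w_N\ge\max_jW_j(P_N)$, along subsequences with $\Sigma(P_N)\to\Sigma$. Write $\mu_N=\sqrt NW(P_N)$ and $X_N=\sqrt N\widehat W$.

**Step 1 (Least-favorable bands).** Each critical value in (2.1) is the unique $(1-\alpha)$-quantile of a statistic whose law varies continuously with $\Sigma$. Both bands are therefore uniformly continuous on $\mathbf R^K\times\mathcal S$. They are regular because they have bounded length. Apply Lemma A.3 and set
$$\widehat{LCB}^+=N^{-1/2}L^+_{\widehat\Sigma}(X_N).$$

By Skorokhod's representation, we may assume that $(X_N-\mu_N,\widehat\Sigma)\to(\xi,\Sigma)$ almost surely, with $\xi\sim\mathcal N(0,\Sigma)$. Uniform continuity gives
$$L_{\widehat\Sigma}(X_N)-L_\Sigma(\mu_N+\xi)\to0,\qquad L^+_{\widehat\Sigma}(X_N)-L^+_\Sigma(\mu_N+\xi)\to0,$$
whether or not $\mu_N$ is bounded.

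The density of $L_\Sigma^+(\mu_N+\xi)$ is bounded uniformly in $N$, so the coverage bound carries over. Since $|L^+-L|\le\epsilon H$, bounded convergence shows that the lower limit of the gain is at least $\epsilon/2$. This proves Part 1, after renaming the constant.

**Step 2 (A competitor to GMS).** For a nonempty set $S$, let $L_S(x)=\max_{j\in S}\{x_j-c_S\sigma_j\}$. If $|S|\ge2$, let $L_S^+$ be its perturbation from Lemma A.3. If $|S|=1$, let $L_S^+=L_S$.

Positive definiteness gives $c_{S'}>c_S$ for $S\subsetneq S'$. By compactness, $(c_{S'}-c_S)\sigma_j\ge\eta$ for some $\eta>0$, uniformly over such pairs, $j$, and $\Sigma\in\mathcal S$. Use a common $\epsilon$ small enough that $|L_S^+-L_S|\le\eta/2$ for all $S$. Then
$$L_{S'}^+(x)\le L_S^+(x)\quad\text{if }S\subseteq S'\text{ and the maximum defining }L_{S'}(x)\text{ is attained in }S.\tag{A.5}$$

Let $b_N=\sqrt{\kappa_N}$ and $\widehat S=\{j:\max_iX_{N,i}-X_{N,j}\le b_N\}$. Define
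$$\widehat{LCB}^+=N^{-1/2}L^+_{\widehat S}(X_N),$$
with all functions computed at $\widehat\Sigma$.

**Step 3 (Comparison).** Let $S_0$ and $S_1$ contain the policies whose true gap $\max_i\mu_{N,i}-\mu_{N,j}$ is at most $b_N/2$ and $2b_N$, respectively. Pass to a subsequence on which both sets are constant. Work on the event $\|X_N-\mu_N\|_\infty\le b_N/8$, whose probability tends to one.

On this event, $S_0\subseteq\widehat S\subseteq S_1$. Every estimate outside $S_0$ trails that of the best policy by at least $b_N/4$. For large $N$, all the relevant maxima are thus attained in $S_0$, and (A.5) gives
$$L^+_{S_1}(X_N)\le\sqrt N\,\widehat{LCB}^+\le L^+_{S_0}(X_N).\tag{A.6}$$
The upper bound and the argument of Step 1 establish coverage.

Next, let $t_0=N^{-1/2}L_{S_1}(X_N)$. Then $\max_jT_j(t_0)=c_{S_1}$. For $j\in S_1$ and large $N$, we have $T_j(t_0)\ge-3b_N/\widehat\sigma_j>-\kappa_N$. Thus $I(t_0)\supseteq S_1$, and the GMS test accepts $t_0$. It follows that
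$$\sqrt N\,\widehat{LCB}^{GMS}\le L_{S_1}(X_N).\tag{A.7}$$

Both scaled bands always lie within a constant of $\max_jX_{N,j}$, so the complementary event contributes $o(1)$ to the gain. By (A.6), (A.7), and Step 1, the lower limit of the gain is nonnegative if $|S_1|=1$ and at least $\epsilon/2$ if $|S_1|\ge2$. The latter case applies when the two best policies differ by $O(N^{-1/2})$. ∎

## B Proof of Proposition 3

**Step 1 (Validity).** The event $L_A>\theta$ requires more than $m$ observations above $\theta+a$. Their number is stochastically bounded by a binomial variable with mean $me^{-\delta}$. Chebyshev's inequality gives
$$P_\mu(L_A>\theta)\le\frac{e^{-\delta}}{m(1-e^{-\delta})^2}=\frac1{4m\sinh^2(\delta/2)}\le\frac1{m\delta^2}=\delta .$$

For $x\ge y$, the ratio $Q(x,y,t)=\Psi(x-t)/\Psi(y-t)$ is nondecreasing in $t$, because $\Psi$ is log-concave. Condition on the set of indices of the $m$ largest observations and on the values of all the others. The top $m$ observations are then independent normals truncated below at $y=X_{(m+1)}$. The corresponding variables $Q(X_j,y,\mu_j)$ are independent and uniform on $[0,1]$.

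Since $\theta\ge\mu_j$, the event $L_B>\theta$ requires one of these variables to be below $p$. Hence $P_\mu(L_B>\theta)\le1-(1-p)^m=\alpha-\delta$, and $L^\circ$ is valid.

**Step 2 (Tail approximations and Part 1).** Put $\omega=-\log(1-\alpha)$. The definitions imply
$$K\Psi(c)\to\omega,\qquad K\Psi(a)/m\to1,\qquad mp\to\omega,\qquad a/c\to1.$$
In particular, $\Psi(c)/\Psi(a)\sim p$. The normal hazard rate at $y$ is asymptotic to $y$. Thus, for $y\in\{a,c\}$,
$$\Psi(y+u/c)/\Psi(y)\to e^{-u}.\tag{B.1}$$
By monotonicity, this convergence is uniform in $u$ on every half-line $[u_0,\infty)$.

By (2.2),
$$c\,R(L_{\max};0,0)=\int_0^\infty\Phi(c-u/c)^K\,du .$$
The integrand converges to $\exp(-\omega e^u)$. Its logarithm is concave in $u$, equals $-\omega$ at zero, and tends to $-\omega e$ at one. For large $K$, the integrand is therefore at most $e^{-\omega u}$ on $[1,\infty)$. Dominated convergence gives the limit $\ell_\alpha$ and proves Part 1.

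**Step 3 (A pointwise comparison).** Let $U=c(L_{\max}-L_A)$, and fix $\eta,v>0$. If $U\ge\eta$, the ratio in (5.1) at $t=L_{\max}+v/c$ is at most
$$\frac{\Psi(c-v/c)}{\Psi(a-(\eta+v)/c)}\sim pe^{-\eta}.$$
This is below $p$ for large $K$. Together with $L^\circ\ge L_A$, it gives
$$c(L^\circ-L_{\max})\ge v\ \text{ if }U\ge\eta,\qquad c(L^\circ-L_{\max})\ge-U\ \text{ always.}\tag{B.2}$$
In particular, $c(L^\circ-L_{\max})\ge-\eta$ on every sample.

**Step 4 (Reduction to two cases).** Take any sequence of parameters, normalized so that $\theta=0$ and $\mu\le0$. Define
$$\Gamma=c\{\min(L^\circ,0)-\min(L_{\max},0)\}.$$
By (B.2), $\Gamma\ge-\eta$ for large $K$. We will show that $\liminf\mathbb E\Gamma\ge\ell_\alpha-\eta$.

Pass to a subsequence on which $K^{-1}\sum_je^{c\mu_j}\to\rho\in[0,1]$. For fixed $u$, the uniform convergence in (B.1) gives
$$\sum_j\Psi(c+u/c-\mu_j)\to\omega\rho e^{-u},\qquad\frac1m\sum_j\Psi(a+u/c-\mu_j)\to\rho e^{-u}.\tag{B.3}$$
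The terms of the first sum vanish uniformly, so independence yields
$$P_\mu(cL_{\max}\le u)\to\exp(-\omega\rho e^{-u}).\tag{B.4}$$

**Step 5 (The case $\rho>0$).** The number of observations above $a+u/c$ has variance at most its mean. By (B.3), this number divided by $m$ converges in probability to $\rho e^{-u}$. Hence $cL_A\to_p\log\rho\le0$.

By (B.4), $cL_{\max}\Rightarrow\log\rho+G$, where $P(G\le u)=\exp(-\omega e^{-u})$. We also have
$$\Gamma\ge\max\{-\eta,\ \min(cL_A,0)-cL_{\max}\}.$$
The right side converges in distribution to $\max\{-\eta,-G\}$. Fatou's lemma gives
$$\liminf\mathbb E\Gamma\ge\mathbb E(-G)_+-\eta=\ell_\alpha-\eta .$$

**Step 6 (The case $\rho=0$).** Now $cL_{\max}\to_p-\infty$ by (B.4). On the event $cL_{\max}\le-v$, we have $\Gamma\ge\min\{v,c(L^\circ-L_{\max})\}$. For fixed $v\ge\ell_\alpha$, (B.2) therefore gives
$$\mathbb E\Gamma\ge\ell_\alpha P(U<-\ell_\alpha)+vP(U\ge\eta)-\eta-o(1).\tag{B.5}$$

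To bound the second probability, we use an outward shift of the kind found in Nazarov (2003). Add $\tau=(\ell_\alpha+\eta)/c$ to the largest coordinate of $x$. Outside a null set, this map is injective and preserves Lebesgue measure. It leaves $x_{(m+1)}$ unchanged and raises $U$ by $\ell_\alpha+\eta$.

The event $\max_j(X_j-\mu_j)\le2c$ has probability tending to one. On it, the map multiplies the density by at least $e^{-2c\tau-\tau^2/2}$, which exceeds $e^{-3(\ell_\alpha+\eta)}$ for large $K$. Hence
$$P(U\ge\eta)\ge e^{-3(\ell_\alpha+\eta)}\{P(U\ge-\ell_\alpha)-o(1)\}.$$
Taking $v=\ell_\alpha e^{3(\ell_\alpha+\eta)}$ in (B.5) gives $\liminf\mathbb E\Gamma\ge\ell_\alpha-\eta$.

Since $\eta$ and the parameter sequence were arbitrary, the uniform gain of $L^\circ$ is at least $(\ell_\alpha-o(1))/c$. No band can gain more than $R(L_{\max};0,0)$ at $(\mu,\theta)=(0,0)$, because lengths are nonnegative. Part 1 then completes the proof of Part 2.

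**Step 7 (Part 3).** Normalize $\theta=\mu_1=0$. Define $r$ by $\Psi(r)=p/3$, so that
$$r\le\sqrt{2\log(3/p)}=\sqrt{2\log m}+o(1)=o(c).$$
If $X_{(1)}-X_{(m+1)}\ge r$, the ratio in (5.1) at $t=X_{(1)}-r$ is at most $2p/3$. In that case $L^\circ\ge X_1-r$.

Let $F$ be the event that $X_1\ge-\gamma c/3$ and that $X_j\le-2\gamma c/3$ for every $j$ with $\mu_j\le-(1+\gamma)c$. Then
$$P(F^c)\le\Psi(\gamma c/3)+K\Psi((1+\gamma/3)c)=o(1/c).$$
On $F$, we have $X_{(1)}-X_{(m+1)}\ge\gamma c/3\ge r$ for large $K$. On every sample, (B.2) gives $L^\circ\ge X_1-c-1$. Therefore,
$$R(L^\circ;\mu,0)\le r+\mathbb E|X_1|+(c+1)P(F^c)\le\sqrt{2\log m}+O(1).$$

Finally, $R(L_{\max};\mu,0)\le c+\mathbb E|X_1|$. On $F$, the largest observation belongs to a fixed set of at most $m$ policies with nonpositive means. Thus $X_{(1)}=O_p(\sqrt{\log m})=o_p(c)$, which gives $R(L_{\max};\mu,0)\ge(1-o(1))c$. ∎
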